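# Approximate KKT Points and a Separation Proof of Their Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dutta, Deb, Tulshyan and Arora introduced modified ε-KKT points for problems in $\mathbb R^n$ with a locally Lipschitz objective and finitely many locally Lipschitz inequality constraints. Their main theorem states that a limit of such points, with ε tending to zero, is a Karush-Kuhn-Tucker (KKT) point if it satisfies the basic constraint qualification. We give a simpler proof under the same assumptions. If the limit were not a KKT point, a compact convex set attached to it could be separated from the origin, and the separating vector would keep ε away from zero. Only the signs of the approximate multipliers are used. They are never bounded or normalized, and no subsequence is extracted.

## 1 Introduction

An optimization algorithm seldom produces a point that satisfies the KKT conditions exactly, so a stopping rule has to use a relaxed form of them. Dutta, Deb, Tulshyan and Arora [3] relaxed both the equilibrium equation and complementary slackness. They called the resulting points *modified ε-KKT points* and proposed the least admissible ε as a *KKT-proximity measure*.

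The measure is justified by their limit theorem [3, Theorem 3.6]. For locally Lipschitz data, if modified $\epsilon_k$-KKT points with $\epsilon_k\downarrow0$ converge to a point satisfying the basic constraint qualification, then that point is a KKT point. Their main result for smooth problems [3, Theorem 3.2] is a special case. Multi-objective versions appear in [2, 5].

The proofs known to us construct exact multipliers as limits of approximate ones. Their work lies in controlling the sequences of multipliers and subgradients, so that limits exist and belong to the right sets. In this paper we avoid that work by arguing at the limit point. If it is not a KKT point, one separation produces a system of strict inequalities that stays valid nearby. A nonnegative combination of these inequalities gives a contradiction. The tools are classical, and our contribution is their use to simplify this proof.

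Section 2 recalls the KKT conditions and the textbook facts we need. Section 3 proves the theorem, deduces the smooth case, works out a small example and compares the argument with earlier work. Section 4 concludes.

## 2 KKT Conditions

We consider the problem (P):

$$
\begin{array}{rl}
\text{Minimize} & f(x),\\
\text{Subject to} & g_i(x)\le 0,\quad i=1,\dots,m,
\end{array}
$$

where $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are locally Lipschitz. Sums over $i$ run from $1$ to $m$.

### 2.1 Non-Smooth Case

The Clarke derivative and the Clarke subdifferential of a locally Lipschitz function $h$ are

$$
h^\circ(x,d)=\limsup_{z\to x,\ s\downarrow0}\frac{h(z+sd)-h(z)}{s},
\qquad
\partial^\circ h(x)=\{\xi:\ \langle \xi,d\rangle\le h^\circ(x,d)\ \text{ for all } d\}.
$$

**Definition 2.1** *Let $\bar x$ be feasible for (P).*

1. *The point $\bar x$ is a KKT point if there is $u\in\mathbb R^m_+$ with $u_ig_i(\bar x)=0$ for all $i$ and $0\in\partial^\circ f(\bar x)+\sum_i u_i\,\partial^\circ g_i(\bar x)$.*
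2. *The basic constraint qualification (BCQ) holds at $\bar x$ if there is no nonzero $u\in\mathbb R^m_+$ with $u_ig_i(\bar x)=0$ for all $i$ and $0\in\sum_i u_i\,\partial^\circ g_i(\bar x)$.*

We use three standard facts.

**(F1)** *The set $\partial^\circ h(x)$ is nonempty, compact and convex, and $h^\circ(x,d)=\max\{\langle\xi,d\rangle:\xi\in\partial^\circ h(x)\}$.* See [1, Proposition 2.1.2].

**(F2)** *For fixed $d$, the function $h^\circ(\cdot,d)$ is upper semicontinuous* [1, Proposition 2.1.1]. Indeed, if $h^\circ(x,d)<c$, the difference quotients are at most $c$ for all $z$ in an open neighborhood $U$ of $x$ and all $s$ in some interval $(0,\delta)$. Hence $h^\circ(y,d)\le c$ for every $y\in U$.

**(F3)** *If a nonempty compact convex set $K$ in a Euclidean space does not contain $0$, there is a vector $v$ with $\langle z,v\rangle<-1$ for all $z\in K$.* Indeed, the point $p$ of $K$ nearest to $0$ satisfies $\langle z-p,p\rangle\ge0$ for all $z\in K$, so $v=-2p/\|p\|^2$ will do.

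### 2.2 Smooth Case

If $h$ is continuously differentiable, then $h^\circ(x,d)=\langle\nabla h(x),d\rangle$ and $\partial^\circ h(x)=\{\nabla h(x)\}$. For such data, Definition 2.1 gives the usual KKT conditions.

The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at a feasible $\bar x$ if some $w$ satisfies $\langle\nabla g_i(\bar x),w\rangle<0$ whenever $g_i(\bar x)=0$. Taking the inner product of $\sum_i u_i\nabla g_i(\bar x)$ with $w$ shows that MFCQ implies BCQ.

## 3 Limits of Approximate KKT Points

The definitions and the two results of this section are due to Dutta et al. [3]. We return to their proof in subsection 3.4.

### 3.1 Modified ε-KKT Points

**Definition 3.1** *Let $\epsilon>0$. A feasible point $x$ is a modified ε-KKT point of (P) if there are a point $y\in\mathbb R^n$ with $\|y-x\|\le\sqrt\epsilon$, vectors $\zeta\in\partial^\circ f(y)$ and $\psi_i\in\partial^\circ g_i(y)$, and scalars $u_i\ge0$ such that*

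$$
\Big\|\zeta+\sum_i u_i\psi_i\Big\|\le\sqrt\epsilon,
\qquad
-\epsilon\le\sum_i u_ig_i(x)\le0. \tag{1}
$$

The last inequality is automatic because $x$ is feasible. The auxiliary point $y$ may be infeasible.

**Theorem 3.2** ([3, Theorem 3.6]) *Let the data of (P) be locally Lipschitz. For each $k$ let $x_k$ be a modified $\epsilon_k$-KKT point, where $\epsilon_k\to0$ and $x_k\to\bar x$. If BCQ holds at $\bar x$, then $\bar x$ is a KKT point of (P).*

**Proof:** The point $\bar x$ is feasible by continuity. Suppose it is not a KKT point. Let $K\subset\mathbb R^n\times\mathbb R$ be the convex hull of the $m+1$ compact convex sets $\partial^\circ f(\bar x)\times\{0\}$ and $\partial^\circ g_i(\bar x)\times\{g_i(\bar x)\}$. It is the compact set of all vectors

$$
\lambda_0(\xi_0,0)+\sum_i\lambda_i\big(\xi_i,\,g_i(\bar x)\big),
$$

where $\xi_0\in\partial^\circ f(\bar x)$, $\xi_i\in\partial^\circ g_i(\bar x)$, and $\lambda_0,\dots,\lambda_m\ge0$ have sum one.

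If such a vector were zero, its last coordinate would give $\lambda_ig_i(\bar x)=0$ for every $i$, since no term is positive. Then $\lambda_0=0$ would violate BCQ, and $\lambda_0>0$ would give KKT multipliers $\lambda_i/\lambda_0$. Hence $0\notin K$.

Let $(d,t)\in\mathbb R^n\times\mathbb R$ be the vector given by (F3). By (F1), the inequalities

$$
f^\circ(y,d)<-1,\qquad g_i^\circ(y,d)+t\,g_i(x)<0\quad(i=1,\dots,m) \tag{2}
$$

hold at $x=y=\bar x$. By (F2) and the continuity of the $g_i$, they hold for all $x,y$ near $\bar x$.

For large $k$, take $y,\zeta,\psi_i,u_i$ from Definition 3.1 for $x=x_k$. Then (2) applies, because $x_k\to\bar x$ and $\|y-x_k\|\le\sqrt{\epsilon_k}$. Adding the inequalities (2) with weights $1,u_1,\dots,u_m$ and using (1), we get

$$
-1\;>\;\Big\langle\zeta+\sum_i u_i\psi_i,\ d\Big\rangle+t\sum_i u_ig_i(x_k)\;\ge\;-\|d\|\sqrt{\epsilon_k}-|t|\,\epsilon_k. \tag{3}
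$$

Here we used $\langle\zeta,d\rangle\le f^\circ(y,d)$ and $\langle\psi_i,d\rangle\le g_i^\circ(y,d)$. The right side of (3) tends to zero, a contradiction. □

**Remark 1** *BCQ was used only to show that $0\notin K$. Without it, the same argument proves $0\in K$, which is the Fritz John condition at $\bar x$.*

### 3.2 ε-KKT Points for Smooth Problems

**Definition 3.3** *Let the data of (P) be continuously differentiable and let $\epsilon>0$. A feasible point $x$ is an ε-KKT point if there is $u\in\mathbb R^m_+$ with $\|\nabla f(x)+\sum_i u_i\nabla g_i(x)\|\le\epsilon$ and $u_ig_i(x)=0$ for all $i$.*

**Corollary 3.4** ([3, Theorem 3.2]) *Let the data of (P) be continuously differentiable. For each $k$ let $x_k$ be an $\epsilon_k$-KKT point, where $\epsilon_k\to0$ and $x_k\to\bar x$. If MFCQ holds at $\bar x$, then $\bar x$ is a KKT point.*

**Proof:** Taking $y=x_k$ shows that $x_k$ is a modified $\epsilon_k^2$-KKT point. Since MFCQ implies BCQ, Theorem 3.2 applies. □

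### 3.3 KKT-Proximity Measure on a Demonstration Problem

The KKT-proximity measure of a feasible point $x$ is the infimum of those ε for which $x$ is a modified ε-KKT point. Inequality (3) is a lower bound for this measure, and the following example shows that the calculation behind it can be exact.

Consider minimizing $f(x)=|x|$ over $\mathbb R$ subject to $g(x)=1-x\le0$. Fix $x>1$ and choose $d=-1$ and $t=1/(x-1)$. Suppose $x$ is a modified ε-KKT point with $\epsilon<1$. Its auxiliary point $y$ is positive, so $f^\circ(y,d)=-1$ and $g^\circ(y,d)+t\,g(x)=0$. The calculation in (3), with weak inequalities, gives

$$
\sqrt\epsilon+\frac{\epsilon}{x-1}\ \ge\ 1. \tag{4}
$$

The left side increases with ε and equals $1$ at a unique $\epsilon^*\in(0,1)$. For $\epsilon=\epsilon^*$, the choices $y=x$ and $u=1-\sqrt{\epsilon^*}$ satisfy (1). Thus the measure at $x$ is exactly $\epsilon^*$.

### 3.4 Dutta et al.'s Proof and Related Work

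The proof in [3] passes to the limit twice. It first assumes that the multiplier vectors $u^k$ are unbounded, divides by $\|u^k\|$, and extracts convergent subsequences of multipliers and subgradients to contradict BCQ. Having bounded the multipliers, it extracts again to obtain the KKT conditions. Kesarwani et al. [5, Theorem 3.4] follow the same plan for several objectives. Mehlitz [7, Lemma 3.4] also treats bounded and unbounded multipliers separately, for a related notion based on the limiting subdifferential. Our argument relies on the convexity of the Clarke subdifferential and does not cover his setting.

The most economical earlier argument we know is the folklore variant that merges the two passes. It has the following steps.

1. Divide $(1,u^k)$ by $1+\sum_i u_i^k$.
2. Bound the $m+1$ sequences of subgradients by local boundedness of the subdifferentials.
3. Extract a subsequence along which all multipliers and subgradients converge.
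4. Identify the limits of the subgradients by the closed graph property.
5. Pass to the limit in the two rescaled conditions (1).
6. Deduce complementary slackness and use BCQ to exclude a zero multiplier for $f$.

Our proof keeps step 6, as the observation that $0\notin K$. It replaces steps 1–5 with one separation, the openness of (2), and the sum (3). The folklore proof is also short, so the gain over it lies mainly in what has to be controlled. No sequence of multipliers or subgradients needs to be bounded or convergent. Compactness is used only at the single point $\bar x$, and the last limit taken is that of the explicit number $\|d\|\sqrt{\epsilon_k}+|t|\epsilon_k$.

The ingredients have clear precedents:

- Obtaining a common descent direction by separation is the idea of Gordan's theorem and of the usual proof of the Fritz John conditions.
- The persistence of such a direction near a non-stationary point underlies the convergence theory of feasible direction methods. See Zoutendijk [10], and Larson et al. [6] for a recent method of this type.
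- Including the values $g_i(x)$ in the direction-finding inequalities, so that active and inactive constraints are treated alike, goes back to Topkis and Veinott [9]. Convex hulls of generalized gradients with an extra coordinate for function values are used by Polak [8]. The set $K$ and the system (2) are adapted from these two constructions.
- Pairing a multiplier equation with a direction, as in (3), is weak duality. The same duality lies behind Gauvin's theorem on bounded multiplier sets [4]. A recent preprint [11, Proposition 2.2] compares a KKT residual at a feasible point with the decrease of the linear model of the objective there.

We have not seen these ideas used to prove Theorem 3.2.

## 4 Conclusions

For locally Lipschitz problems, the limit theorem for modified ε-KKT points under BCQ follows from one separation in $\mathbb R^{n+1}$ and the upper semicontinuity of the Clarke derivative. The smooth theorem under MFCQ is a corollary. The proof also explains why the KKT-proximity measure is a sound test. At a feasible point that satisfies BCQ but is not a KKT point, one fixed vector $(d,t)$ certifies that the measure stays away from zero at all nearby feasible points.
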